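\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\range}{range}

\title{Distributed Block-diagonal Approximation with Shared Features:\\
Accelerated Linear Convergence without Full Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-diagonal approximation methods train a regularized linear model on distributed data by giving each machine a local dual sub-problem. Lee and Chang proved that they need $O(\kappa_B\log(1/\epsilon))$ rounds of communication if the dual objective grows quadratically, where $\kappa_B$ is a condition number in the block-diagonal seminorm. We weaken this hypothesis and improve the rate. Declare any $r$ features to be shared, and let $\kappa$ be the condition number when the seminorm has to account only for the other features. We give a deterministic method that needs $O((\sqrt\kappa+r\log(r+1))\log(1/\epsilon))$ rounds, with the scale of the problem entering only inside the last logarithm. The seminorm may change arbitrarily between stages, the local solver may have any fixed accuracy, and $\kappa$ need not be known. As a consequence, $\ell_2$-regularized training converges linearly for every convex loss, with no growth assumption, at a rate determined only by the subspaces that the machines' data span.
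\end{abstract}

\section{Introduction}

When a training set is spread over many machines, the time needed to fit a model is often governed by how many times the machines must synchronize. We study this number for regularized empirical risk minimization (ERM),
\begin{equation}\label{eq:primal}
\min_{w\in\R^n}\quad f^P(w)\coloneqq g(w)+\sum_{i=1}^l\xi_i(X_i^Tw),
\end{equation}
where $X_i\in\R^{n\times c_i}$ are the instances, $\xi_i$ are the losses, and $g$ is the regularizer. With $X=[X_1,\dots,X_l]$ and a star denoting the convex conjugate, the dual problem is
\begin{equation}\label{eq:dual}
\min_\alpha\quad f(\alpha)\coloneqq g^*(X\alpha)+h(\alpha),\qquad
h(\alpha)\coloneqq\sum_{i=1}^l\xi_i^*(-\alpha_i).
\end{equation}

Lee and Chang \cite{LC} replace the Hessian of $g^*(X\alpha)$ by a block-diagonal matrix $B_t$ with one block for each of the $K$ machines. The machines solve the resulting sub-problems to relative accuracy $\gamma\in[0,1)$, and a line search follows. Suppose that, in the seminorms of the $B_t$, the smooth term has smoothness constant $L_B$ around the iterates and $f$ grows quadratically with constant $\mu_B$. Their main result \cite[Theorem 4]{LC} then bounds the number of rounds by
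\begin{equation}\label{eq:old}
O\Bigl(\frac{\kappa_B}{1-\gamma}\log\frac1\epsilon\Bigr),\qquad
\kappa_B\coloneqq\frac{\max\{1,L_B\}}{\min\{1,\mu_B\}}.
\end{equation}
If the matrix is fixed and the sub-problems are solved accurately enough, restarted acceleration replaces $\kappa_B$ by $\sqrt{\kappa_B}$ \cite{NNG,FQ}.

A single feature can spoil both bounds. If it is present on all machines, it can raise $L_B$ to $K$. For the hinge loss it can make $\mu_B$ arbitrarily small on bounded data, and for other Lipschitz losses it can destroy quadratic growth altogether (Section~\ref{sec:app}). A natural remedy is to optimize the weights of $r$ such features by a cutting-plane method and to call a distributed solver for the other weights at each step. This multiplies the two costs, including their factors $\log(1/\epsilon)$, so linear convergence is lost.

In this paper we show that the two costs can be added. Our method needs
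\begin{equation}\label{eq:new}
O\Bigl(\bigl(\sqrt\kappa+r\log(r+1)\bigr)\log\frac1\epsilon\Bigr)
\end{equation}
rounds, where $\kappa$ is computed with the $r$ features left out of the smoothness condition. They can then be left out of the seminorm too, so no growth is required on their account. Theorem~\ref{thm:main} gives the exact statement.

\paragraph{Contributions}
\begin{enumerate}
\item We prove \eqref{eq:new} for every strongly convex regularizer and all finite convex losses. The method does not need the smoothness or growth constant, and its round bound does not depend on $\gamma$.
\item For $\ell_2$ regularization we remove the growth assumption. There is always a shared subspace for which $\kappa$ is finite and independent of the loss, the regularization weight, and the conditioning of the data within each machine (Corollary~\ref{cor:any}).
\item The square root holds even when the block-diagonal matrices of different stages are unrelated. To our knowledge this is new already for $r=0$.
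\end{enumerate}

\paragraph{Notations}
We write $\|x\|_A=\sqrt{x^TAx}$ for $A\succeq0$, and $\|\cdot\|$ is the Euclidean norm. The optimal value of \eqref{eq:dual} is $f^*$, and $\alpha$ is $\epsilon$-accurate if $f(\alpha)-f^*\le\epsilon$. The primal point of $\alpha$ is $w(\alpha)\coloneqq\nabla g^*(X\alpha)$.

The first $r$ features, $0\le r\le n$, are called \emph{shared}. We split $w=(u,y)\in\R^r\times\R^{n-r}$ accordingly. The matrix $Y$ consists of the last $n-r$ rows of $X$, and $X_{(k)},Y_{(k)}$ denote the columns held by machine $k$. After a rotation, any subspace known to all machines can serve as the shared one.

\paragraph{Assumptions}
The instances are partitioned among the machines in an arbitrary way. In one \emph{round}, a vector of length $n+O(1)$ is summed over the machines and the sum is made available to all of them. Every machine knows $g$.

\begin{assumption}\label{as:basic}
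The function $g$ is proper, closed and $\sigma$-strongly convex, and each $\xi_i$ is convex and finite. If $r>0$, the projection of $\dom g$ onto the shared coordinates has nonempty interior.
\end{assumption}

By Fenchel duality, both problems then have solutions and $\min f^P=-f^*$. The primal solution is denoted by $w^*$.

\paragraph{Organization}
Sections~\ref{sec:frame} and~\ref{sec:impl} describe the method, and Section~\ref{sec:analysis} states its guarantees. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:app} applies them to specific problems. Limitations and conclusions follow in Sections~\ref{sec:disc} and~\ref{sec:concl}. Proofs are in the appendix.

\section{A Block-diagonal Approximation Framework with Shared Features}
\label{sec:frame}

The Lagrangian $\cL(w,\beta)\coloneqq g(w)-w^TX\beta-h(\beta)$ satisfies
\[
\min_w\cL(w,\beta)=-f(\beta),\qquad \sup_\beta\cL(w,\beta)=f^P(w).
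\]
We keep the finite set $\cA\subset\dom h$ of all dual points produced so far. It defines the \emph{model}
\[
m(w)\coloneqq\max_{\beta\in\cA}\cL(w,\beta)\le f^P(w).
\]
In place of a line search, we search over convex combinations of these points. Fenchel duality gives
\begin{equation}\label{eq:hull}
-\min_w m(w)=\min_{\theta\ge0,\ \sum\theta_\beta=1}\
g^*\Bigl(\sum_{\beta\in\cA}\theta_\beta X\beta\Bigr)+\sum_{\beta\in\cA}\theta_\beta h(\beta).
\end{equation}
For a minimizer $\theta$, we call $\alpha=\sum\theta_\beta\beta$ the \emph{aggregate}. Convexity of $h$ gives $f(\alpha)\le-\min m$.

The method works in \emph{stages}. A stage has three parameters: a target decrease $\delta>0$, an estimate $\nu>0$ of the growth constant, and an estimate $T\ge1$ of $\sqrt\kappa$. At its start we fix the aggregate $\alpha$ and set
\begin{equation}\label{eq:stage}
v\coloneqq X\alpha,\qquad (u_\alpha,y_\alpha)\coloneqq w(\alpha),\qquad
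b\coloneqq\min m,\qquad \cC\coloneqq\{w: m(w)\le b+\delta/4\}.
\end{equation}
These stay fixed during the stage, while $\cA$ and $m$ grow. The set $\cC$ is convex and compact.

A stage also uses two matrices. The first is any $B\succeq0$ that is block-diagonal with respect to the machines. The second is a matrix $W\succ0$ of order $n-r$ that bounds the curvature of $g^*$ at $v$ in the coordinates that are not shared:
\begin{equation}\label{eq:W}
g^*\bigl(v+(0,\zeta)\bigr)\le g^*(v)+y_\alpha^T\zeta+\tfrac12\|\zeta\|_W^2
\qquad\text{whenever }\|\zeta\|_W^2\le\delta/2.
\end{equation}
The choice $W=I/\sigma$ is always valid, and Section~\ref{subsec:var} gives sharper ones. The analogue of the matrix in \cite{LC} is
\begin{equation}\label{eq:B}
B=a_1\diag\bigl(Y_{(1)}^TWY_{(1)},\dots,Y_{(K)}^TWY_{(K)}\bigr)+a_2I,\qquad a_1,a_2\ge0.
\end{equation}
It does not involve the shared features.

For $d$ with $\alpha+d\in\dom h$, define
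\begin{equation}\label{eq:ell}
\ell_d(w)\coloneqq h(\alpha)-h(\alpha+d)-w^TXd-\frac\nu2\|d\|_B^2,\qquad
\psi(w)\coloneqq\sup_d\ell_d(w).
\end{equation}
Each $\ell_d$ is affine, and $\ell_0=0$. The function $\psi\ge0$ is finite because the losses are. Maximizing $\ell_d(x)$ over $d$ at $x=w(\alpha)$ is the sub-problem of \cite{LC} with matrix $\nu B$. We solve the same sub-problem at a sequence of query points $x\in\cC$.

\section{Distributed Implementation for Dual ERM}
\label{sec:impl}

\subsection{Update Direction}

At a query point $x$ we ask for a direction $d$ with
\begin{equation}\label{eq:acc}
\psi(x)\le\Bigl(1+\frac1{8T}\Bigr)\ell_d(x).
\end{equation}
The sub-problem separates over the machines. Thus \eqref{eq:acc} holds once each machine, starting from zero, has divided its local optimality gap by $8T+1$. Consider a solver that multiplies this gap by at most $\gamma<1$ from any feasible start, which is the criterion of \cite{LC}. It achieves \eqref{eq:acc} after $\lceil\log(8T+1)/(1-\gamma)\rceil$ consecutive calls, with no communication in between.

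\subsection{Choosing the Query Point}

We measure the extent of a nonempty compact convex set $\mathcal D\subset\R^n$ in the shared coordinates by
\begin{equation}\label{eq:V}
V(\mathcal D)\coloneqq\max\bigl\{|\det[u^1-u^0,\dots,u^r-u^0]|:\ (u^i,y^i)\in\mathcal D\bigr\},
\end{equation}
with $V\equiv1$ if $r=0$. Lemma~\ref{lem:size} below shows that $V(\cC)>0$.

At the start of a stage we choose points $(u^i,y^i)\in\cC$, $0\le i\le r$, such that $U=[u^1-u^0,\dots,u^r-u^0]$ is invertible and
\begin{equation}\label{eq:span}
\|U^{-1}(u-u^0)\|_\infty\le2\qquad\text{for all }(u,y)\in\cC.
\end{equation}
By Cramer's rule, any maximizer in \eqref{eq:V} qualifies. Such points form an approximate barycentric spanner and can be found by linear optimization over $\cC$ \cite{AK}. The \emph{scaled coordinates} of the stage are
\begin{equation}\label{eq:coord}
(u,y)\mapsto\Bigl(U^{-1}(u-u^0),\ \sqrt{432\,T/\delta}\;W^{-1/2}(y-y_\alpha)\Bigr).
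\end{equation}

A stage collects half-spaces, called \emph{cuts}. Write $\cC$ and the cuts $a_i^Tw\le c_i$ in scaled coordinates, and consider the convex problem
\begin{equation}\label{eq:center}
\begin{aligned}
\min_{z\in\cC,\ S\succ0}\quad&\Psi(z,S)\coloneqq\tfrac12\|z\|^2+\tfrac12(\tr S^2-n)-\log\det S\\
\text{subject to}\quad&a_i^Tz+\|Sa_i\|\le c_i\quad\text{for all }i.
\end{aligned}
\end{equation}
The constraints say that the ellipsoid $\{z+S\zeta:\|\zeta\|\le1\}$ lies in every cut. A \emph{center} is the point $z$ of any feasible pair whose value is within $1/220$ of the optimum. We map it back to the original coordinates before using it.

A stage queries centers until the sub-problem value falls below $T\delta$. From then on it keeps an \emph{anchor}: an earlier query point $p$, together with its direction $d_p$ and its value $P=\ell_{d_p}(p)$. Each further query lies between the anchor and the center. Unless it ends the stage, it yields either a better anchor or a cut through the center. Algorithm~\ref{alg:stage} gives the details.

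\begin{algorithm}[t]
\caption{One stage with parameters $\delta,\nu,T$}
\label{alg:stage}
\begin{algorithmic}[1]
\STATE Compute $\alpha,b,\cC$, and choose $B$, $W$ and the coordinates \eqref{eq:coord}. Start with no cut and no anchor.
\LOOP
\STATE Let $z$ be a center for the current cuts.
\STATE If there is no anchor, set $x=z$. Otherwise set $\tau=P/(T\delta)$ and $x=(p+\tau z)/(1+\tau)$.
\STATE Obtain $d$ satisfying \eqref{eq:acc}, set $P'=\ell_d(x)$, and add $\alpha$ and $\alpha+d$ to $\cA$. \hfill(one round)
\STATE If $P'<\delta$, return \textsc{small}.
\STATE If $\min m\ge b+\delta/8$, return \textsc{descent}.
\STATE If $\|Y(d-d')\|_W^2>\nu T^2\|d-d'\|_B^2$ for $d'=0$, or for $d'=d_p$ when there is an anchor, return \textsc{steep}.
\STATE If there is no anchor, set $\chi=T\delta$. Otherwise set $e=(1+\tau/4)P-\ell_d(p)$ and $\chi=P/2+e/(2\tau)$.
\STATE If $\ell_d(z)\ge\chi$, add the cut $\{w:\ell_d(w)\le\ell_d(z)\}$. Otherwise set $(p,d_p,P)\leftarrow(x,d,P')$.
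\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Adjusting the Parameters}

Algorithm~\ref{alg:main} runs the stages. It needs a positive number $\delta_0\ge f(\alpha^0)-f^*$, for instance the initial duality gap. The outcome \textsc{small} bounds the remaining gap in terms of $\nu\delta$. If the progress made afterwards is much larger than $\delta$, then $\nu$ was too large, and it is halved.

\begin{algorithm}[t]
\caption{Block-diagonal approximation with shared features}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\cA=\{\alpha^0\}$, $\delta=\delta_0$, $\nu=T=1$, and $\bar b=-f(\alpha^0)$. \hfill(one round)
\LOOP
\STATE Run Algorithm~\ref{alg:stage}.
\STATE If it returned \textsc{steep}, set $T\leftarrow2T$.
\STATE While $\min m\ge\bar b+12\delta$, set $\nu\leftarrow\nu/2$ and $\delta\leftarrow2\delta$.
\STATE If it returned \textsc{small}, set $\delta\leftarrow\delta/2$ and $\bar b\leftarrow\min m$.
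\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Cost per Round}

A round sums the local contributions to the vector $Xd$ and to the four scalars $h(\alpha)$, $h(\alpha+d)$, $\|d\|_B^2$ and $\|d-d_p\|_B^2$. Its communication cost is $O(n)$, as in \cite{LC}. For each $\beta\in\cA$, a machine stores $X\beta$, $h(\beta)$ and its own block of $\beta$.

The computations \eqref{eq:hull}, \eqref{eq:span} and \eqref{eq:center} use only $g$ and quantities that have already been summed. They need neither the data nor further communication. By \eqref{eq:kkt} below, the optimal $S$ is the identity on the orthogonal complement of the cut normals. The matrix variable in \eqref{eq:center} therefore has order at most the number of cuts.

\section{Analysis}
\label{sec:analysis}

We first bound the length of one stage, then sum over the stages, and finally pass to the primal problem. Assumption~\ref{as:basic} and condition \eqref{eq:W} are in force throughout.

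For $r>0$, let $\rho_0$ be the radius of a ball contained in the projection of $\{w:f^P(w)\le-f^*+\delta_0\}$ onto the shared coordinates. It can be taken positive, since contracting finitely many points of $\dom g$ toward $w^*$ brings them into this set. Define
\begin{equation}\label{eq:Gamma}
\Gamma\coloneqq\sqrt{2\delta_0/\sigma}\,/\rho_0.
\end{equation}
Strong convexity gives $\Gamma\ge1$. For $r=0$ we set $\rho_0=\sqrt{2\delta_0/\sigma}$.

\subsection{The Length of a Stage}

Every cut raises the optimal value of \eqref{eq:center} by a constant that does not depend on the dimension.

\begin{lemma}\label{lem:center}
Consider $t$ cuts such that the boundary of each one passes through a center for the preceding ones. If some point of $\cC$ satisfies all of them strictly, then \eqref{eq:center} has a solution and its optimal value is at least $t/12$.
\end{lemma}

The next lemma controls the size of the level sets of a model.

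\begin{lemma}\label{lem:size}
Let $m$ be a model with $\alpha^0\in\cA$, and let $\mathcal D_t=\{w:m(w)\le\min m+t\}$. For all $t,t'>0$,
\[
V(\mathcal D_{t'})\le\max\{1,t'/t\}^r\,V(\mathcal D_t),\qquad
V(\mathcal D_t)\ge\bigl(\rho_0\min\{1,t/(2\delta_0)\}\bigr)^r.
\]
\end{lemma}

The central estimate says that a stage can be long only if it shrinks the level set substantially in the shared coordinates. It uses no smoothness of the losses and no growth condition.

\begin{lemma}\label{lem:stage}
Every stage is well defined and terminates. Let $m^-$ be the model just before its last round, and let $\cC^-=\{w:m^-(w)\le b+\delta/4\}$. The number of rounds in the stage is at most
\[
24\Bigl(141\,T+2r+2r\log(r+1)+\log\frac{V(\cC)}{V(\cC^-)}\Bigr).
\]
\end{lemma}

\subsection{Convergence of the Dual Objective}

\begin{assumption}\label{as:main}
There are constants $0<\mu\le1\le L$ such that in every stage
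\begin{equation}\label{eq:L}
Y^TWY\preceq LB,
\end{equation}
and some solution $\alpha^*$ of \eqref{eq:dual} satisfies
\begin{equation}\label{eq:mu}
\frac\mu2\|\alpha-\alpha^*\|_B^2\le\max\{f(\alpha)-f^*,\ \delta\}.
\end{equation}
We write $\kappa\coloneqq L/\mu$.
\end{assumption}

Condition \eqref{eq:L} ignores the shared features. Hence $B$ may vanish on every dual direction that affects only those features, and \eqref{eq:mu} then asks for no growth in such directions. The matrices of different stages need not be related.

\begin{lemma}\label{lem:small}
If \eqref{eq:mu} holds and a stage with $\nu\ge\mu/2$ returns \textsc{small}, then $f(\alpha)-f^*\le6\nu\delta/\mu$.
\end{lemma}

The model is kept from one stage to the next, so the terms $\log(V(\cC)/V(\cC^-))$ in Lemma~\ref{lem:stage} nearly telescope. This gives the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:main} hold, and let $0<\epsilon\le\delta_0$. After at most
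\begin{equation}\label{eq:main}
C\Bigl[\bigl(\sqrt\kappa+r\log(r+1)\bigr)\log\frac{2\kappa\delta_0}{\epsilon}+r\log\Gamma\Bigr]
\end{equation}
rounds of Algorithm~\ref{alg:main}, the aggregate is $\epsilon$-accurate and remains so. Here $C$ is an absolute constant. With a local solver of accuracy $\gamma\in[0,1)$, each machine makes $O(\log(2\kappa)/(1-\gamma))$ calls per round.
\end{theorem}

To compare with \eqref{eq:old}, first let $g=\frac\sigma2\|\cdot\|^2$, as in the applications worked out in \cite{LC}. Take $r=0$, $W=I/\sigma$, and the matrices $B_t$ of that paper. Then \eqref{eq:L} is the bound $X^TX/\sigma\preceq L_BB_t$ through which they verify their smoothness assumption, and \eqref{eq:mu} follows from their growth assumption. Thus $\kappa=\kappa_B$, and our bounds on both rounds and solver calls are of smaller order in $\kappa_B$. For $r>0$ the same matrices and constants remain valid, and \eqref{eq:B} can give much better constants.

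For general $g$, taking $W=I/\sigma$ and $B$ a multiple of the identity covers the problems of \cite[Theorems 1 and 2]{LC}. For non-quadratic $g$ and $r=0$, conditions \eqref{eq:W} and \eqref{eq:L} imply the local smoothness inequality of \cite[Assumption 6]{LC} but are not equivalent to it. They pass through the feature space and specify the neighborhood.

\subsection{Convergence of the Primal Objective}

Let $\xi(z)=\sum_i\xi_i(z_i)$ and let $\alpha$ be $\epsilon$-accurate. By \cite[Theorem 3]{LC}, the primal error of $w(\alpha)$ is at most $\epsilon(1+\rho\|X^TX\|/\sigma)$ if $\nabla\xi$ is $\rho$-Lipschitz. It is at most $\max\{2\epsilon,(8\epsilon\|X^TX\|L_\xi^2/\sigma)^{1/2}\}$ if $\xi$ is $L_\xi$-Lipschitz. In both cases Theorem~\ref{thm:main} gives R-linear convergence of the primal objective with the same leading factor $\sqrt\kappa+r\log(r+1)$.

\section{Related Works}
\label{sec:related}

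The closest work is \cite{LC}, which supplies the sub-problem, the accuracy criterion, and the idea of measuring conditioning in the block seminorm. It builds on DisDCA \cite{Yang} and CoCoA \cite{CoCoA}. Among accelerated variants, Zheng et al.\ \cite{Zheng} obtain a square-root dependence for smooth losses and a sublinear rate for Lipschitz losses. Ma et al.\ \cite{Ma} obtain an $O(1/t^2)$ rate when the local errors decrease fast enough. Under quadratic growth, restarting gives the square-root rate in a fixed norm \cite{NNG}, even if the growth constant is unknown \cite{FQ}. We therefore claim no new rate for $r=0$ with fixed $B$ and $W$. The accelerated variable metric analyses of \cite{JST,BPR} require the matrices to decrease, or to increase only by summable amounts.

Treating a few unknowns globally and the others block by block is the idea of a coarse space in domain decomposition \cite{TW}. For unconstrained quadratics, an additive cost for $r$ large eigenvalues is classical for the conjugate gradient method \cite{AL}. Liu et al.\ \cite{Liu} and Doikov and Rodomanov \cite{DR} exploit such spectra for smooth objectives under further conditions on the Hessian. Our primal and dual objectives may both be nonsmooth. For convex problems with one low-dimensional group of variables, Gladin et al.\ \cite{GAG} nest an accelerated method inside a cutting-plane method. That scheme has a cost of order $r\sqrt\kappa\log^2(1/\epsilon)$, which \eqref{eq:new} replaces by a sum with a single factor $\log(1/\epsilon)$.

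Several of our tools are borrowed. The function $\psi$ comes from the augmented Lagrangian method \cite{Rock}, and recovering a dual point from cuts is standard \cite{NOR}. Problem \eqref{eq:center} is a regularized form of the inscribed ellipsoid method \cite{TKE}, and Lemma~\ref{lem:center} adapts the classical argument through John's optimality conditions. Regularized determinant potentials appear in \cite{LSW,AllDim}, and a Gaussian relative entropy with constraints of the same form appears in \cite{CDP}.

Querying between an anchor and a center follows Nesterov's method \cite{Nes} and Lan's accelerated level method \cite{Lan}. Centers of localization sets have been combined with acceleration in \cite{BL}, and recently in \cite{MBGM,Log} for smooth problems on sets such as the $\ell_1$ ball. Our halving of $\nu$ is in the spirit of \cite{FQ}. What we add is Lemma~\ref{lem:stage}, which charges the cost of the shared features to a quantity that persists when the proximal center and the seminorm change.

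\section{Applications}
\label{sec:app}

In the first two subsections, $g=\frac\sigma2\|\cdot\|^2$, $W=I/\sigma$, and $B$ is given by \eqref{eq:B} with $a_1=1$ and $a_2=0$.

\subsection{Arbitrary Convex Losses}

Suppose that the subspaces $\range Y_{(k)}$ are linearly independent. Then there are constants $0<c_-\le1\le c_+\le K$ with
\begin{equation}\label{eq:riesz}
c_-\sum_k\|s_k\|^2\le\Bigl\|\sum_ks_k\Bigr\|^2\le c_+\sum_k\|s_k\|^2
\qquad\text{for all }s_k\in\range Y_{(k)}.
\end{equation}

\begin{corollary}\label{cor:any}
If \eqref{eq:riesz} holds, then for all finite convex losses the bound \eqref{eq:main} holds with $\kappa=c_+/c_-$. Independence holds for every data set if the shared subspace is
\[
\mathcal O\coloneqq\sum_k\Bigl(\range X_{(k)}\cap\sum_{j\ne k}\range X_{(j)}\Bigr).
\]
If $w\mapsto\xi(X^Tw)$ is $G$-Lipschitz, one can take $\Gamma\le2+6G/\sqrt{\sigma\delta_0}$.
\end{corollary}

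This covers binary, multi-class and structured support vector machines (SVMs). No Hoffman constant appears, even inside a logarithm.

Two examples with $n=\sigma=1$ and one instance on each of two machines show the difference from \eqref{eq:old}. In the first, the loss is $2\max\{1-z,0\}$ and the instances are $1$ and $1+\theta$, with $0<\theta\le1$. The dual objective is
\[
f(\alpha)=\tfrac12\bigl(\alpha_1+(1+\theta)\alpha_2-1\bigr)^2+\theta\alpha_2-\tfrac12,\qquad\alpha\in[0,2]^2.
\]
Its solution is $(1,0)$, and the point $(0,1/(1+\theta))$ has gap less than $\theta$. Any diagonal matrix $B_t$ has $L_B\ge1/(B_t)_{11}$ and $\mu_B\le2\theta/(B_t)_{11}$, so $\kappa_B\ge1/(2\theta)$.

In the second example, both instances equal $1$ and $\xi_i^*(-\alpha_i)=\alpha_i^4$ on $[-1,1]$. The losses are $1$-Lipschitz and $f(t,-t)-f^*=2t^4$, so quadratic growth fails.

With $r=1$, Corollary~\ref{cor:any} gives $O(\log(1/\epsilon))$ rounds in both examples, uniformly in $\theta$. One may also append instances on any number of new features that satisfy \eqref{eq:riesz}. This does not improve $\kappa_B$ for the matrices of \cite{LC}, and the bound of a plain cutting-plane method grows with $n$. Our leading factor remains $O(\sqrt{c_+/c_-})$.

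\subsection{Sparse Data with a Few Common Features}

In sparse data, a bias term and a few frequent features may occur everywhere while the other features occur on few machines.

\begin{corollary}\label{cor:sparse}
Suppose that every feature that is not shared occurs on at most $\omega\ge1$ machines. Suppose also that $f$ grows quadratically with constant $\mu_B\le1$ in the seminorm of $\sigma^{-1}\diag(X_{(k)}^TX_{(k)})$. Then \eqref{eq:main} holds with $\kappa=\omega/\mu_B$.
\end{corollary}

Here the bound of \cite{LC} can have leading factor $K/\mu_B$, and its accelerated version $\sqrt{K/\mu_B}$. Ours is $\sqrt{\omega/\mu_B}+r\log(r+1)$, with no explicit dependence on $K$.

\subsection{Non-quadratic Regularizers}
\label{subsec:var}

If $\nabla^2g^*$ is $M$-Lipschitz with $M>0$, then $W=\nabla^2_{yy}g^*(v)+\theta I$ with $\theta=(M^2\delta)^{1/3}$ satisfies \eqref{eq:W}. Indeed, $\|\zeta\|_W^2\le\delta/2$ gives $M\|\zeta\|\le\theta$, so the Taylor remainder is at most $\theta\|\zeta\|^2/6$.

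For the elastic net $g=\frac\sigma2\|\cdot\|^2+\lambda\|\cdot\|_1$, we have $g^*(v)=\frac1{2\sigma}\sum_j\max\{|v_j|-\lambda,0\}^2$. Take $W$ diagonal, with $W_{jj}=1/\sigma$ if $|v_j|\ge\lambda$ and
\[
W_{jj}=\min\Bigl\{\frac1\sigma,\ \frac{\delta}{2(\lambda-|v_j|)^2}\Bigr\}\quad\text{otherwise.}
\]
If $W_{jj}<1/\sigma$, then $\|\zeta\|_W^2\le\delta/2$ forces $|v_j+\zeta_j|\le\lambda$. Such a coordinate contributes nothing to $g^*$, so \eqref{eq:W} holds. Inactive features are thus discounted in \eqref{eq:L}, and Theorem~\ref{thm:main} allows the active set to change in every stage.

\section{Discussion}
\label{sec:disc}

Our result concerns communication. The method stores $O(n)$ numbers per round and solves auxiliary convex problems, so it uses more memory and local computation than a line search. The constants are large, and we report no experiments.

The shared subspace is an input. Frequent features can be identified in one round by counting, but the cost of computing $\mathcal O$ is not included in \eqref{eq:main}. If the data of every machine span $\R^n$ and $K\ge2$, then $\mathcal O=\R^n$, and Corollary~\ref{cor:any} offers no gain over a cutting-plane method.

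The sub-problems with $a_2=0$ may fail to be strongly convex. If $\dom h$ has diameter at most $D_h$, one can take $a_2=\delta/D_h^2$ in Corollary~\ref{cor:any}. Condition \eqref{eq:mu} then holds with $\mu=c_-/2$.

The term $\sqrt\kappa\log(1/\epsilon)$ has the form of the lower bound of \cite{AS}. The term $r\log(1/\epsilon)$ is the oracle complexity of nonsmooth convex minimization in dimension $r$ \cite{NY}. We prove no lower bound for the combined problem, and we do not know whether the factor $\log(r+1)$ is necessary.

\section{Conclusions}
\label{sec:concl}

We have shown that block-diagonal approximation does not need smoothness and growth bounds that account for every feature. Any $r$ features can be exempted at an additive cost of $O(r\log(r+1))$ rounds per halving of the error. The remaining condition number enters through its square root, even when the matrices vary. For $\ell_2$ regularization this yields a linear rate that is the same for all convex losses.

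\appendix
\section{Proofs}

\subsection{Inequalities Valid in Every Stage}

Let $D(w)\coloneqq g(w)+g^*(v)-v^Tw\ge0$. For the weights $\theta$ that define the aggregate, \eqref{eq:hull} gives $\sum\theta_\beta\cL(w,\beta)=D(w)+b$. The left side is at most the model at the start of the stage. Hence
\begin{equation}\label{eq:D}
D(w)\le\delta/4\qquad\text{for }w\in\cC.
\end{equation}
The Fenchel--Young inequality at $v+(0,\zeta)$ and \eqref{eq:W} give
\[
D(w)\ge(y-y_\alpha)^T\zeta-\tfrac12\|\zeta\|_W^2\qquad\text{for }\|\zeta\|_W^2\le\delta/2.
\]
Maximizing over $\|\zeta\|_W^2=\delta/2$ and using \eqref{eq:D} shows that $\|y-y_\alpha\|_{W^{-1}}^2\le\delta/2$ on $\cC$. Together with \eqref{eq:span}, this means that in scaled coordinates
\begin{equation}\label{eq:radius}
\|w\|^2\le R_0^2\coloneqq4r+216\,T\qquad\text{for }w\in\cC.
\end{equation}

Expanding the definitions gives
\begin{equation}\label{eq:id}
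D(w)+\ell_d(w)=f(\alpha)+\cL(w,\alpha+d)-\frac\nu2\|d\|_B^2.
\end{equation}
Finally, convexity of $h$ gives $\ell_{(d+d')/2}\ge\frac12(\ell_d+\ell_{d'})+\frac\nu8\|d-d'\|_B^2$. Therefore, for every $w$,
\begin{equation}\label{eq:conc}
\nu\|d-d'\|_B^2\le4\bigl(2\psi(w)-\ell_d(w)-\ell_{d'}(w)\bigr).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:center}}

\begin{proof}
A point of $\cC$ that satisfies the cuts strictly, paired with a small multiple of $I$, is strictly feasible. The set $\cC$ is compact, and $\Psi\to\infty$ when an eigenvalue of $S$ tends to $0$ or $\infty$. So for each initial segment of the cuts, the minimum is attained and Lagrange multipliers exist. Since $\Psi\ge0$, it suffices to show that one more cut raises the minimum by $1/12$.

Let $(z,S)$ be optimal for the current cuts. Their normals are nonzero, and we scale them so that $q_i=Sa_i$ are unit vectors. Let $\pi_i\ge0$ be the multipliers. Stationarity in $S$ reads $SZ+ZS=0$, where $Z=I-S^{-2}+\sum\pi_ia_ia_i^T$. Since $S\succ0$, this forces $Z=0$. Thus
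\begin{equation}\label{eq:kkt}
S^{-2}=I+\sum_i\pi_ia_ia_i^T,\qquad S^2+\sum_i\pi_iq_iq_i^T=I.
\end{equation}
From now on, sums run over the indices with $\pi_i>0$. These constraints are active.

Let $(z',S')$ be any feasible pair, and set
\[
E=\Psi(z',S')-\Psi(z,S),\quad x_i=a_i^T(z'-z),\quad
\varrho=\|S^{-1}(z'-z)\|,\quad R=(S^{-1}S'^2S^{-1})^{1/2}.
\]
Feasibility gives
\begin{equation}\label{eq:feas}
0<q_i^TRq_i\le\|Rq_i\|=\|S'a_i\|\le1-x_i.
\end{equation}
Optimality in $z$ gives $z^T(z'-z)\ge-\sum\pi_ix_i$. Also, $\tr S'^2=\tr(S^2R^2)$ and $\log\det S'-\log\det S=\tr\log R$. Splitting $\tr\log R$ by the second identity in \eqref{eq:kkt}, we obtain
\begin{equation}\label{eq:excess}
E\ge\tfrac12\|z'-z\|^2+\tr\Bigl[S^2\bigl(\tfrac12(R^2-I)-\log R\bigr)\Bigr]
+\sum_i\pi_i\bigl(-x_i-q_i^T(\log R)q_i\bigr).
\end{equation}

We draw two bounds from \eqref{eq:excess}. The trace term is nonnegative. Jensen's inequality and \eqref{eq:feas} give $q_i^T(\log R)q_i\le\log(1-x_i)$. For $x<1$ we have $-x-\log(1-x)\ge x^2/(2(1+|x|))$. Moreover $|x_i|\le\varrho$, and \eqref{eq:kkt} gives $\varrho^2=\|z'-z\|^2+\sum\pi_ix_i^2$. Hence
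\begin{equation}\label{eq:E1}
E\ge\frac{\varrho^2}{2(1+\varrho)}.
\end{equation}
Alternatively, use $\frac12(R^2-I)\succeq R-I$ and $-x_i\ge q_i^T(R-I)q_i$ in \eqref{eq:excess}. With \eqref{eq:kkt}, this yields
\begin{equation}\label{eq:E2}
E\ge\tr(R-I-\log R).
\end{equation}

Let the next cut be $a^T(w-\hat z)\le0$, where $\hat z$ is a center and $\|Sa\|=1$. Applying \eqref{eq:E1} to the pair that defines $\hat z$, for which $E\le1/220$, gives $\|S^{-1}(\hat z-z)\|\le0.1$. If $(z',S')$ is also feasible for the new cut, then
\[
\lambda_{\min}(R)\le\|RSa\|=\|S'a\|\le a^T(\hat z-z')\le\varrho+0.1.
\]
If $\varrho\ge1/2$, then \eqref{eq:E1} gives $E\ge1/12$. Otherwise $\lambda_{\min}(R)\le0.6$, and \eqref{eq:E2} gives $E\ge-0.4-\log0.6>1/12$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:size}}

\begin{proof}
The quantity $V$ is monotone under inclusion, and a homothety of ratio $c>0$ multiplies it by $c^r$. If $t'>t$, the homothety of ratio $t/t'$ about the minimizer of $m$ maps $\mathcal D_{t'}$ into $\mathcal D_t$ by convexity. This proves the first inequality.

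We have $m\le f^P$ and $\min m\ge-f(\alpha^0)\ge-f^*-\delta_0$. Hence $\mathcal D_{2\delta_0}$ contains $\{f^P\le-f^*+\delta_0\}$, and so $V(\mathcal D_{2\delta_0})\ge\rho_0^r$. The first inequality with $t'=2\delta_0$ gives the second.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage}}

\begin{proof}
Suppose that $t\ge0$ rounds have been completed and the stage has not returned. Each of them produced an anchor or a cut, so $t=n_a+n_c$, where $n_a$ and $n_c$ count the two kinds. Let $m'$ be the current model and $\cC'=\{m'\le b+\delta/4\}\subseteq\cC$. Since $\min m'<b+\delta/8$, the set $\cC'$ is nonempty, and Lemma~\ref{lem:size} gives
\begin{equation}\label{eq:Vlow}
V(\cC')\ge\bigl(\rho_0\min\{1,\delta/(16\delta_0)\}\bigr)^r.
\end{equation}

Let $d$ be the direction of any of the $t$ rounds. By \eqref{eq:id}, $D\ge0$ and $f(\alpha)\le-b$,
\begin{equation}\label{eq:target}
\ell_d(w)\le m'(w)-b\le\delta/4\qquad\text{for }w\in\cC'.
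\end{equation}
Define the linear map $q(d)=\sqrt{\delta/(432T)}\,W^{1/2}Yd$ and the number $\vartheta=\delta T/432$. In scaled coordinates, the $y$-part of the gradient of $\ell_d$ is $-q(d)$. No round returned \textsc{steep}, so
\begin{equation}\label{eq:q}
\|q(d-d')\|^2\le\vartheta\nu\|d-d'\|_B^2
\end{equation}
for $d'=0$ and for the anchor direction $d'=d_p$ of that round. Using \eqref{eq:conc} with $d'=0$ and $w=x$, and then \eqref{eq:acc}, gives
\begin{equation}\label{eq:qnorm}
\|q(d)\|^2\le5\vartheta P'.
\end{equation}
No round returned \textsc{small}, so $P'\ge\delta$ in each of them.

\medskip\noindent\emph{Step 1: the anchors.}
The first anchor has $\delta\le P<T\delta$. Consider a round whose anchor satisfies these bounds, so that $1/T\le\tau<1$. By \eqref{eq:acc}, $2\psi(p)-P\le(1+\tau/4)P$. Hence \eqref{eq:conc} at $w=p$ and \eqref{eq:q} give
\begin{equation}\label{eq:e}
e\ge0,\qquad\|q(d-d_p)\|^2\le4\vartheta e.
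\end{equation}
Since $\ell_d$ is affine, $(1+\tau)P'=\ell_d(p)+\tau\ell_d(z)$. Therefore
\[
e=(1+\tau/4)P-(1+\tau)P'+\tau\ell_d(z).
\]
If the round replaces the anchor, then $\tau\ell_d(z)<\tau P/2+e/2$. Substituting gives
\[
e/2+\tau P/4<(1+\tau)(P-P').
\]
Thus $P'<P$, so the new anchor satisfies the same bounds. Since $1+\tau<2$, we also get
\begin{equation}\label{eq:serious}
P'<(1-\tau/8)P,\qquad\|q(d-d_p)\|^2\le16\vartheta(P-P').
\end{equation}

Let $d_j$ and $P_j$, $1\le j\le n_a$, be the directions and values of the successive anchors. Put $\hat q_j=q(d_j)/P_j$ and $\Delta_j=1/P_j-1/P_{j-1}$, with $\hat q_0=0$ and $1/P_0=0$. The first inequality in \eqref{eq:serious} and $P_1<T\delta$ give $\Delta_j\ge1/(8T\delta)$. As $\sum\Delta_j\le1/\delta$, it follows that
\begin{equation}\label{eq:na}
n_a\le8T.
\end{equation}
For $j\ge2$, write
\[
\hat q_j-\hat q_{j-1}=\frac{q(d_j-d_{j-1})}{P_{j-1}}+\Delta_j\,q(d_j).
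\]
By \eqref{eq:serious}, the first term has squared norm at most $16\vartheta(P_{j-1}-P_j)/P_{j-1}^2\le16\vartheta\Delta_j$. By \eqref{eq:qnorm}, the second has squared norm at most $5\vartheta P_j\Delta_j^2\le5\vartheta\Delta_j$. For $j=1$ only the second term is present. Since $(4+\sqrt5)^2<39$,
\begin{equation}\label{eq:path}
\sum_{j=1}^{n_a}\|\hat q_j-\hat q_{j-1}\|^2\le\frac{39\vartheta}\delta=\frac{39\,T}{432}.
\end{equation}

\medskip\noindent\emph{Step 2: the cuts.}
For a cut with direction $d$ and center $z$, let $s=\ell_d(z)-\delta/4$. We claim that $s>0$ and
\begin{equation}\label{eq:decomp}
q(d)/s=c\,\hat q_j+\eta\qquad\text{with }0\le c\le4,\quad0\le j\le n_a,\quad\|\eta\|^2\le1/48.
\end{equation}
If there was no anchor, then $\ell_d(z)=P'\ge T\delta$, so $s\ge3P'/4$. Take $j=0$ and $\eta=q(d)/s$. By \eqref{eq:qnorm}, $\|\eta\|^2\le80\vartheta/(9P')\le1/48$.

If the $j$-th anchor was in use, then $s\ge P_j/4+e/(2\tau)$, because $P_j\ge\delta$. Hence $s\ge P_j/4$ and $s^2\ge P_je/(2\tau)=T\delta e/2$. Take $c=P_j/s$ and $\eta=q(d-d_j)/s$. By \eqref{eq:e}, $\|\eta\|^2\le8\vartheta/(T\delta)\le1/48$. This proves the claim.

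By \eqref{eq:target}, every point of $\cC'$ satisfies each cut with slack at least its $s>0$. So the next center exists, and Lemma~\ref{lem:center} applies to the $n_c$ cuts.

\medskip\noindent\emph{Step 3: a determinant bound.}
Let $Q=[\hat q_1,\dots,\hat q_{n_a}]$ and $M=64\,QQ^T+4\sum\eta\eta^T$, where the sum runs over the cuts. By \eqref{eq:decomp}, each cut has $q(d)q(d)^T\preceq\frac12s^2M$. Therefore
\begin{equation}\label{eq:qM}
q(d)^T(I+M)^{-1}q(d)\le s^2/2.
\end{equation}
Let $Z$ be the unit upper bidiagonal matrix for which $QZ$ has columns $\hat q_j-\hat q_{j-1}$. It has determinant one, and its columns have squared norm at most two. Hadamard's inequality gives
\[
\det(I+64\,QQ^T)=\det\bigl(Z^TZ+64(QZ)^T(QZ)\bigr)\le\prod_{j=1}^{n_a}\bigl(2+64\|\hat q_j-\hat q_{j-1}\|^2\bigr).
\]
By \eqref{eq:na} and \eqref{eq:path}, the logarithm of the product is at most $8T\log2+32\cdot39\,T/432\le9T$. For $A,A'\succeq0$ we have $\log\det(I+A+A')\le\log\det(I+A)+\tr A'$. Hence
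\begin{equation}\label{eq:det}
\log\det(I+M)\le9T+n_c/12.
\end{equation}

\medskip\noindent\emph{Step 4: a feasible ellipsoid.}
Choose $r+1$ points of $\cC'$ that attain $V(\cC')$, and let $w^0,\dots,w^r$ be their scaled coordinates. Let $\bar w$ be their mean and $F=[w^1-w^0,\dots,w^r-w^0]$. The top $r\times r$ block $F_u$ of $F$ satisfies
\[
|\det F_u|=V(\cC')/|\det U|\ge V(\cC')/V(\cC).
\]
Set
\[
\Sigma=(r+1)^{-4}FF^T+\begin{pmatrix}0&0\\0&(I+M)^{-1}\end{pmatrix}.
\]
The Schur complement of the top-left block is $(I+M)^{-1}$. Hence $\Sigma\succ0$ and
\begin{equation}\label{eq:detSigma}
-\tfrac12\log\det\Sigma\le2r\log(r+1)+\log\frac{V(\cC)}{V(\cC')}+\tfrac12\log\det(I+M).
\end{equation}
By \eqref{eq:radius}, $\|\bar w\|^2\le R_0^2$ and
\begin{equation}\label{eq:trSigma}
\tr\Sigma\le\frac{4rR_0^2}{(r+1)^4}+n-r\le\frac{R_0^2}4+n-r.
\end{equation}

We check that $(\bar w,\Sigma^{1/2})$ is feasible for \eqref{eq:center}. Fix a cut, with normal $a$ equal to the scaled gradient of $\ell_d$. Let $s_i\ge s$ be its slack at $w^i$. Its slack at $\bar w$ is the mean $\bar s$ of the $s_i$. The entries of $F^Ta$ are $s_0-s_i$, and each has absolute value at most $(r+1)\bar s$. With \eqref{eq:qM},
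\[
a^T\Sigma a\le\frac{r\,\bar s^2}{(r+1)^2}+\frac{s^2}2\le\bar s^2,
\]
as required.

Lemma~\ref{lem:center}, \eqref{eq:det}, \eqref{eq:detSigma} and \eqref{eq:trSigma} now give
\[
\frac{n_c}{12}\le\Psi(\bar w,\Sigma^{1/2})
\le\frac58R_0^2-\frac r2+2r\log(r+1)+\log\frac{V(\cC)}{V(\cC')}+\frac{9T}2+\frac{n_c}{24}.
\]
Since $\frac58R_0^2-\frac r2=2r+135\,T$, we conclude with \eqref{eq:na} that
\[
t+1\le24\Bigl(141\,T+2r+2r\log(r+1)+\log\frac{V(\cC)}{V(\cC')}\Bigr).
\]
By \eqref{eq:Vlow}, the right side is bounded independently of $t$, so the stage terminates. Taking $t$ to be the number of rounds before the last gives $\cC'=\cC^-$ and proves the lemma. When $r=0$ or $r=n$, the argument applies with the empty blocks omitted and their determinants equal to one.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:small}}

\begin{proof}
Let $\Delta=f(\alpha)-f^*$. If $\Delta\le\delta$, the claim follows from $\nu\ge\mu/2$. Suppose $\Delta>\delta$. The last query point $x$ is a convex combination of centers, so it lies in $\cC$. By \eqref{eq:D} and \eqref{eq:acc},
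\[
D(x)+\psi(x)\le\delta/4+9\delta/8\le3\delta/2.
\]
Put $t=\mu/(2\nu)\le1$ and $d=t(\alpha^*-\alpha)$. By \eqref{eq:id}, the bound $\cL(x,\alpha+d)\ge-f(\alpha+d)$, convexity of $f$, and \eqref{eq:mu},
\[
D(x)+\psi(x)\ge f(\alpha)-f(\alpha+d)-\frac\nu2\|d\|_B^2
\ge t\Delta-\frac{\nu t^2}\mu\Delta=\frac{\mu\Delta}{4\nu}.
\]
Combining the two displays gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Invariants.} The value $\min m$ never decreases and never exceeds $-f^*$. We show that Algorithm~\ref{alg:main} maintains
\begin{equation}\label{eq:inv}
\nu\ge\mu/2,\qquad-f^*-\bar b\le12\nu\delta/\mu.
\end{equation}
Both hold initially. Whenever the body of the while loop is entered,
\[
12\delta\le\min m-\bar b\le-f^*-\bar b\le12\nu\delta/\mu.
\]
So $\nu\ge\mu$ before it is halved, and the product $\nu\delta$ is unchanged. After a \textsc{small} stage, $\alpha\in\cA$, and Lemma~\ref{lem:small} gives $-f^*-\min m\le f(\alpha)-f^*\le6\nu\delta/\mu$. Hence \eqref{eq:inv} still holds after $\delta$ is halved and $\bar b$ is reset.

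Let $k=\lceil\log_2(12\delta_0/(\mu\epsilon))\rceil$. After the $k$-th \textsc{small} stage, $\nu\delta=2^{-k}\delta_0$. By \eqref{eq:inv}, every later aggregate satisfies $f(\alpha)-f^*\le-f^*-\min m\le\epsilon$.

\medskip\noindent\emph{Number of stages.} By \eqref{eq:inv}, $\nu$ is halved $H\le\log_2(2/\mu)\le k$ times in total. By \eqref{eq:L}, a \textsc{steep} stage has $T^2<L/\nu\le2\kappa$. Thus $T\le\sqrt{8\kappa}$ always, and there are at most $\log_2\sqrt{8\kappa}$ \textsc{steep} stages. This also gives the stated bound on solver calls.

Up to the $k$-th \textsc{small} stage, the stages form at most $k+H$ runs on which $\nu$, $\delta$ and $\bar b$ are constant. A \textsc{descent} stage raises $\min m$ by at least $\delta/8$, so a run contains at most $96$ of them before the while loop is entered. Hence the $k$-th \textsc{small} stage occurs, and its index $J$ satisfies
\[
J\le193\,k+\log_2\sqrt{8\kappa}=O(\Lambda),\qquad\Lambda\coloneqq\log(2\kappa\delta_0/\epsilon).
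\]
Here we used $1/\mu\le\kappa$.

\medskip\noindent\emph{Sum of the size terms.} Index the quantities of stage $j$ by $j=1,\dots,J$, and let $H_j$ be the number of halvings of $\nu$ right after it. The value of $\bar b$ during stage $j$ is at most $b_j$. The exit condition of the while loop therefore gives
\[
b_{j+1}-b_j<12\cdot2^{H_j}\delta_j,\qquad\text{and also}\qquad\delta_{j+1}\le2^{H_j}\delta_j.
\]
Let $c=\min m_j^-$, so that $b_j\le c<b_j+\delta_j/8$. Since models only increase,
\[
\cC_{j+1}\subseteq\bigl\{m_j^-\le c+\tfrac{49}4\,2^{H_j}\delta_j\bigr\},\qquad
\cC_j^-\supseteq\{m_j^-\le c+\delta_j/8\}.
\]
Lemma~\ref{lem:size} gives
\begin{equation}\label{eq:link}
V(\cC_{j+1})\le(98\cdot2^{H_j})^r\,V(\cC_j^-).
\end{equation}

By strong convexity, $\cC_1$ has diameter at most $\sqrt{2\delta_0/\sigma}$. Hadamard's inequality then gives $V(\cC_1)\le(\Gamma\rho_0)^r$. In the last stage, $\delta_J\ge\nu_J\delta_J=2^{1-k}\delta_0$, so \eqref{eq:Vlow} gives $V(\cC_J^-)\ge(2^{-k-3}\rho_0)^r$. Combining these with \eqref{eq:link},
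\[
\sum_{j=1}^J\log\frac{V(\cC_j)}{V(\cC_j^-)}
\le r\bigl(\log\Gamma+(k+3+H)\log2+J\log98\bigr)=r\log\Gamma+O(r\Lambda).
\]
Summing Lemma~\ref{lem:stage} over the $J=O(\Lambda)$ stages, with $T\le\sqrt{8\kappa}$, gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:any}}

\begin{proof}
Inequality \eqref{eq:riesz} says that $c_-B\preceq Y^TY/\sigma\preceq c_+B$. This gives \eqref{eq:L} with $L=c_+$. The smooth part of $f$ is $\|X\alpha\|^2/(2\sigma)$, so optimality of $\alpha^*$ gives
\[
f(\alpha)-f^*\ge\frac{\|X(\alpha-\alpha^*)\|^2}{2\sigma}
\ge\frac{\|Y(\alpha-\alpha^*)\|^2}{2\sigma}\ge\frac{c_-}2\|\alpha-\alpha^*\|_B^2.
\]
Thus \eqref{eq:mu} holds with $\mu=c_-$.

Let $\mathcal O_k=\range X_{(k)}\cap\sum_{j\ne k}\range X_{(j)}$, and let $\Pi$ be the orthogonal projection onto $\mathcal O^\perp$. Suppose that $s_k\in\range X_{(k)}$ and $\sum\Pi s_k=0$. Then $\sum s_k=\sum o_k$ for some $o_k\in\mathcal O_k$. The vectors $s_k-o_k\in\range X_{(k)}$ sum to zero, so each lies in $\mathcal O_k$. Hence $s_k\in\mathcal O$ and $\Pi s_k=0$. This proves independence.

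Finally, if the total loss is $G$-Lipschitz, then $\sigma\|w^*\|\le G$, and
\[
f^P(w^*+s)-f^P(w^*)\le2G\|s\|+\frac\sigma2\|s\|^2.
\]
So we may take $\rho_0=\min\{\delta_0/(4G),\sqrt{\delta_0/\sigma}\}$, which gives the bound on $\Gamma$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sparse}}

\begin{proof}
Each coordinate of $Yd=\sum_kY_{(k)}d_{(k)}$ has at most $\omega$ nonzero summands. The Cauchy--Schwarz inequality gives $\|Yd\|^2\le\omega\sum_k\|Y_{(k)}d_{(k)}\|^2$, which is \eqref{eq:L} with $L=\omega$. Since $Y_{(k)}^TY_{(k)}\preceq X_{(k)}^TX_{(k)}$, the assumed growth implies \eqref{eq:mu} with $\mu=\mu_B$.
\end{proof}

\end{document}
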